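# Delayed Online Strongly Convex Optimization with Local Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization in which feedback is delayed by at most $d$ rounds, and the player may move each loss by at most $M$ positions before the game starts. For strongly convex losses, Wan, Tu and Zhang proved an $O(d\log T)$ regret bound without reordering. In this paper, we determine how far reordering can reduce the factor $d$. If the feedback is the loss function, the optimal dimension-free factor is, up to absolute constants, an explicit quantity $\kappa(d,M)$. It has order $d,d^{1/3},d^{1/7},\dots$ at $M=0,d,2d,\dots$, and becomes constant at $M=\Theta(d\log\log d)$. The same quantity gives the minimax rate $\sqrt{\kappa T}$ for convex losses, which closes the gap left by Shamir and Szlak in the Euclidean case. If the feedback is a gradient, we show that no reordering improves the dimension-free $d\log T$ bound. For smooth losses in a fixed dimension, however, the optimal factor is $\max\{1,d-2M\}$.

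## 1. Introduction

In online convex optimization (OCO), a player makes decisions $x_1,\dots,x_T$ in a convex set $\mathcal X\subset\mathbb R^n$ against convex losses $f_1,\dots,f_T$. Its aim is to control the regret
$$R_T=\sum_{i=1}^Tf_i(x_i)-\min_{x\in\mathcal X}\sum_{i=1}^Tf_i(x).$$
Online gradient descent (OGD) has regret $O(\sqrt T)$ for convex losses (Zinkevich, 2003) and $O(\log T)$ for strongly convex losses (Hazan et al., 2007). When gradients arrive with unknown delays of at most $d$ rounds, the algorithm DOGD-SC of Wan et al. (2021) has regret $O(d\log T)$ for strongly convex losses.

The usual argument that the factor $d$ is necessary repeats each loss $d$ times in a row, and thus relies on the order of the losses. A server with a buffer of requests need not respect that order. Shamir and Szlak (2017) modeled this by allowing each loss to be moved by at most $M$ positions. For convex losses, they showed that $M<d/3$ does not help, and that $M=d^2$ removes the effect of the delay. Their bounds leave the range in between open, and do not use strong convexity.

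In this paper, we find the optimal coefficient of $\log T$ for all $d$ and $M$, up to absolute constants, in three settings.

| Feedback | Losses | Dimension | Optimal coefficient |
|---|---|---|---|
| function | strongly convex | unrestricted | $\kappa(d,M)$ |
| gradient | strongly convex | unrestricted | $d$ |
| either | strongly convex and smooth | fixed | $\max\{1,d-2M\}$ |

Here
$$\kappa=\kappa(d,M)=\frac1d\max\Big\{(Kd-M)^{1/(1-2^{-K})}\ :\ K\in\mathbb N,\ 0<Kd-M\le2d\Big\}.\tag{1}$$
The maximum is over two values of $K$, and $1\le\kappa\le4d$. For integers $k\ge0$,
$$\kappa(d,kd)=\Theta\big(d^{1/(2^{k+1}-1)}\big).$$

Our lower bounds hold for a constant, known delay, and hence also for unknown delays. The upper bounds in the first and third rows use time stamps. For smooth losses, we also remove the factor $d$ without time stamps when $M\ge2d-1$.

## 2. Related Work

In this section, we review results on delays and on reordering, and then credit the techniques that we borrow.

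### 2.1 OCO with Delayed Feedback

For a constant delay, Weinberger and Ordentlich (2002) run $d$ copies of a base algorithm in turn, and show that this is minimax optimal. For arbitrary delays with sum $D$, Quanrud and Khashabi (2015) obtain $O(\sqrt{T+D})$ regret for convex losses, and Wan et al. (2021) obtain $O(d\log T)$ for strongly convex losses. Qiu et al. (2025) refine the latter to $O(\log T+\min\{\sigma_{\max}\log T,\sqrt D\})$, where $\sigma_{\max}$ is the largest number of outstanding observations. Ryabchenko et al. (2026) recover this bound by a reduction that also covers bandit feedback. For a constant delay and large $T$, these strongly convex bounds all have order $d\log T$.

### 2.2 OCO with Local Permutations

The closest work is Shamir and Szlak (2017), who introduced the model. For convex losses and $M\ge d$, they prove an $O(\sqrt T(1+\sqrt{d^2/M}))$ bound, which also applies to non-Euclidean geometries. For $M<d/3$, they prove an $\Omega(\sqrt{dT})$ lower bound. In a related direction, Agarwal and Duchi (2011) show that delays are asymptotically negligible for smooth i.i.d. losses.

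### 2.3 Related Techniques

Doubly exponential grids, and lower bounds that find the weakest step of a grid, come from batched bandits (Perchet et al., 2016; Gao et al., 2019). Our setting has no prescribed batches, so we must extract them from an arbitrary random permutation. Training on a random subsample is the idea of label-efficient prediction (Cesa-Bianchi et al., 2005). Theorem 3 adapts the hidden-direction argument of Nemirovski (1994) and Woodworth et al. (2018), so that one function is hard at all time scales. Theorem 4 uses perturbed leaders (Kalai and Vempala, 2005) and, as in Dekel et al. (2017), an extra move in a hinted direction.

## 3. Main Results

We first describe the setting. Then, we present the results for function feedback and for gradient feedback.

### 3.1 Setting

The adversary fixes losses $f_1,\dots,f_T$ on a compact convex set $\mathcal X$, and delays $d_1,\dots,d_T\in[d]$. The player knows $\mathcal X,T,d,M$ and the constants below. Before the game, it draws a random permutation $\pi$ of $[T]$ with $|\pi(i)-i|\le M$ for all $i$. The loss $f_i$ is served in round $\pi(i)$, and $x_i$ denotes the decision made for it.

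The feedback of round $t$ arrives at the end of round $t+d_t-1$. Thus, the feedback for $f_i$ is available when $x_j$ is chosen if $\pi(j)-\pi(i)\ge d$. When $d_t\equiv d$, it is available only in this case. The feedback is either the function $f_i$ or the vector $\nabla f_i(x_i)$. It is *time-stamped* if it comes with the index $i$, which is automatic when $d_t\equiv d$.

**Assumption 1.** Each $f_i$ is convex, and has at each $x\in\mathcal X$ a specified subgradient $\nabla f_i(x)$ of norm at most $L$.

**Assumption 2.** For all $x,y\in\mathcal X$, $f_i(y)\ge f_i(x)+\langle\nabla f_i(x),y-x\rangle+\frac\beta2\|y-x\|^2$.

These assumptions imply that $\mathcal X$ has diameter at most $2L/\beta$. We write $\Pi$ for the Euclidean projection onto $\mathcal X$, and $C$ for absolute constants that may change from line to line.

### 3.2 Optimal Regret with Function Feedback

We start with the lower bound.

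**Theorem 1.** *Let $T\ge2M+5d$, $n\ge T/d$ and $d_t\equiv d$. Let $\mathcal X$ be the ball of radius $L/(4\beta)$ centered at the origin. For every player with function feedback, there are losses satisfying Assumptions 1 and 2 such that*
$$\mathbb E[R_T]\ge2^{-22}\,\frac{L^2}\beta\,\kappa\Big\lfloor\log_2\frac T{2M+5d}\Big\rfloor.$$

To match this bound, we serve a random sample of the losses about $d$ rounds early, and use it to train a predictor for the rest. The sampled losses need a predictor too, so a smaller sample is served about $2d$ rounds early, and so on. The following lemma provides the sampling rates $1/h_a$.

**Lemma 1.** *There are an integer $k\ge0$ and powers of two $1=h_0<\dots<h_k\le d$ such that, with $h_{k+1}=d$ and $\Delta=d+4k$,*
$$\sum_{a=0}^k\frac{2^ah_{a+1}}{h_a^2}\le C\kappa,\qquad\Delta\le2d,\qquad kd\le M+d.$$
*Moreover, if $k\ge1$, then*
$$k\Delta-\Delta/h_1+2\le M\quad\text{and}\quad2\Delta/h_1+2k\le M.\tag{2}$$

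For $0\le a\le k$, an *$a$-cell* is a set of integers $(qh_a,(q+1)h_a]$ with $q\in\mathbb Z$. Let $r_a=h_{a+1}/h_a$ for $a<k$, and $r_k=\lceil\Delta/h_k\rceil+1$.

**Algorithm 1** (input: $N$ losses indexed by $[N]$, a point $z\in\mathcal X$, and $\eta>0$)

1. The *leader* of a $0$-cell is its only element. For $a<k$, each $(a+1)$-cell independently chooses its leader uniformly from the leaders of its $a$-cells. The *level* $\ell(i)$ is the largest $a\le k$ such that $i$ leads its $a$-cell.
2. Serve the losses in increasing order of $\tau_i=i-\ell(i)\Delta$, with ties broken in favor of the smaller index.
3. Let $I$ be the union of the $k$-cells contained in $(k\Delta,N-k\Delta]$. Play $z$ for all indices outside $I$.
4. For each $a<k$, let $i_1<i_2<\cdots$ be the leaders of the $(a+1)$-cells in $I$. With $\eta_a=2^{a+1}r_a\eta$, set $y_1=z$ and $y_{q+1}=\Pi(y_q-\eta_a\nabla f_{i_q}(y_q))$. Play $y_q$ for the indices of level $a$ in the $q$-th of these cells.
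5. Assign the indices of level $k$ in $I$ cyclically to $r_k$ copies of OGD, each started at $z$ with learning rate $\eta_k=2^{k+1}r_k\eta$.

To exploit strong convexity, we restart Algorithm 1 on epochs of doubling length. Let $W=2(M+d)$, $t_e=2^eW$, and $F_t=\sum_{i\le\min\{t,T\}}f_i$.

**Algorithm 2**

1. Serve the first $\min\{W,T\}$ losses in order, with arbitrary decisions.
2. For each $e\ge0$ with $t_e<T$, run Algorithm 1 on the indices in $(t_e,\min\{t_{e+1},T\}]$, with starting point $z_e=\arg\min_{\mathcal X}F_{t_e-M-d}$ and $\eta=4/(\beta t_e)$.

**Theorem 2.** *Under Assumptions 1 and 2, with time-stamped function feedback, Algorithm 2 satisfies*
$$\mathbb E[R_T]\le C\frac{L^2}\beta\big(\kappa\ln T+M+d\big).$$

From (1), we have $\kappa\le4$ when $M\ge d\log_2\log_2(4d)$, so the player never needs a larger window. Conversely, $\kappa\ge d^{1/(2^{M/d+2}-1)}$. A bounded coefficient therefore requires $M\ge d(\log_2\log_2d-O(1))$.

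The same analysis applies to convex losses.

**Corollary 1.** *Let $\mathcal X$ be a ball of radius $R$, $T\ge2M+5d$ and $n\ge T/d$. Under Assumption 1 alone, with time-stamped function feedback, the minimax expected regret lies between $LR\sqrt{\kappa T}/512$ and $CLR(\sqrt{\kappa T}+M+d)$.*

At $M=d$, the leading term is $d^{1/6}\sqrt T$, compared with $d^{1/2}\sqrt T$ in Shamir and Szlak (2017). The window sufficient for a leading term of order $\sqrt T$ drops from $d^2$ to $O(d\log\log d)$.

### 3.3 Optimal Regret with Gradient Feedback

Algorithm 1 evaluates gradients at points other than those played. The next theorem shows that gradients at the played points are not enough.

**Theorem 3.** *Let $n\ge2049T^6$ and $d_t\equiv d$, and let $\mathcal X$ be as in Theorem 1. For every $M$ and every player with gradient feedback, there is a function $f$ satisfying Assumptions 1 and 2 such that, for $f_1=\dots=f_T=f$,*
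$$\mathbb E[R_T]\ge\frac{L^2}{64\beta}\,d\ln\Big(1+\frac Td\Big).$$

Thus, the dimension-free rate of DOGD-SC is optimal even if the loss never changes. The situation is different for smooth losses.

**Assumption 3.** Each $\nabla f_i$ is $\alpha$-Lipschitz on $\mathcal X$.

**Theorem 4.** *Let $m=\max\{1,d-2M\}$. Under Assumptions 1–3, the following hold, where $O(1)$ may depend on $n,d,M,L,\alpha,\beta$ but not on $T$.*

*(a) With time-stamped gradients, some player has $\mathbb E[R_T]\le(m+1)\frac{L^2}\beta\ln T+O(1)$.*

*(b) If $M\ge2d-1$, some player has $\mathbb E[R_T]\le\frac52\frac{L^2}\beta\ln T+O(1)$ while observing only the sum and the number of the gradients that arrive in each round.*

*(c) For $\mathcal X=[0,L/\beta]$ and $d_t\equiv d$, every player has $\mathbb E[R_T]\ge\frac m{12}\frac{L^2}\beta\ln T-O(1)$ on some quadratic losses, even with function feedback.*

Part (b) uses the same feedback as DOGD-SC. Unlike DOGD-SC, it needs to know the bound $d$.

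## 4. Analysis

In this section, we prove the results for function feedback. The proofs of Theorems 3 and 4 are in the appendix.

### 4.1 Proof of Theorem 1

Divide the indices into blocks $B_b=((b-1)d,bd]$. For $j\in B_b$, the number of losses from its own block that have been observed when $x_j$ is chosen is
$$o_j=|\{i\in B_b:\pi(i)\le\pi(j)-d\}|.$$
The following lemma shows that many decisions rest on few observations.

**Lemma 2.** *Let $I\subseteq[T]$ consist of $N\ge2M/d+4$ consecutive blocks. For every distribution of $\pi$, there is a number $\nu\ge4$ such that*
$$\mathbb E\,|\{j\in I:o_j\le\nu\}|\ge\frac N{32}\sqrt{\nu\kappa d}.$$

**One interval.** Take $I$ and $\nu$ as in Lemma 2, and let $\mu=1/(4\sqrt\nu)$. Give each block $B_b\subseteq I$ an independent uniform sign $\sigma_b$. Given these signs, draw independent signs $\xi_j$ with mean $\mu\sigma_b$ for $j\in B_b$. For parameters $G,\gamma>0$, define
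$$\phi_j(x)=G\,|x^{(b)}-\gamma\xi_j|,$$
where $x^{(b)}$ is the $b$-th coordinate. Let $u$ be a point with $u^{(b)}=\gamma\sigma_b$ for these blocks.

Let $\tilde x_j$ be $x_j^{(b)}$ clipped to $[-\gamma,\gamma]$, so that $\phi_j(x_j)\ge G(\gamma-\xi_j\tilde x_j)$. Given $\pi$ and the block signs, $\xi_j$ is independent of $x_j$. Hence
$$\mathbb E[\phi_j(x_j)-\phi_j(u)\mid\pi]\ge G\mu\,\mathbb E[\gamma-\sigma_b\tilde x_j\mid\pi]\ge0.$$

The decision $x_j$ depends on $\sigma_b$ only through $o_j$ observed signs. Each contributes $\mu\ln\frac{1+\mu}{1-\mu}\le3\mu^2$ to the relative entropy between the cases $\sigma_b=\pm1$. If $o_j\le\nu$, Pinsker's inequality bounds the total variation distance by $\sqrt{3/32}<1/2$, and so $\mathbb E[\sigma_b\tilde x_j\mid\pi]\le\gamma/2$. Combining this with Lemma 2, we have
$$\mathbb E\sum_{j\in I}\big(\phi_j(x_j)-\phi_j(u)\big)\ge\frac{G\mu\gamma}2\cdot\frac N{32}\sqrt{\nu\kappa d}=\frac{G\gamma N\sqrt{\kappa d}}{256}.\tag{3}$$

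**Doubling intervals.** Let $N_e=2^e(\lceil2M/d\rceil+4)$. Starting from index $1$, take consecutive intervals $I_0,\dots,I_{J-1}\subseteq[T]$, where $I_e$ has $N_e$ blocks and $J$ is maximal. Then $J\ge\max\{1,\lfloor\log_2(T/(2M+5d))\rfloor\}$. The set $I_J$ of remaining indices has fewer than $N_Jd$ elements.

On each $I_e$ with $e<J$, use the construction above independently, with its own $\nu$ and with
$$G=\frac L2,\qquad\gamma_e=\frac A{N_e},\qquad A=\frac G{2^{11}\beta}\sqrt{\frac\kappa d}.$$
Set $\phi_j=0$ on $I_J$. For $e<J$, let $u_e$ have coordinates $\gamma_e\sigma_b$ on the blocks of $I_e$, and zero elsewhere. Define
$$u=\sum_{e<J}u_e,\qquad c_e=\sum_{e'\le e-2}u_{e'},\qquad f_j(x)=\phi_j(x)+\frac\beta2\|x-c_e\|^2\quad(j\in I_e).$$

The vectors $u_e$ are orthogonal, and $\|u_e\|^2=A^2/N_e$. Since $\kappa\le4d$, the points $u$ and $c_e$ lie in $\mathcal X$. The losses therefore satisfy Assumptions 1 and 2.

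The quadratic terms that involve $u_e$ belong to $I_{e+2}$ and later intervals. Since $|I_{e+1}|>2M$ whenever such terms exist, they are served after all of $I_e$. They give no information for the decisions in $I_e$, so (3) remains valid.

Finally, $\|u-c_e\|^2\le4A^2/N_e$, so the quadratic terms cost $u$ at most $2\beta dA^2$ on each of the $J+1\le2J$ intervals. They cost the player a nonnegative amount. Therefore,
$$\mathbb E[R_T]\ge J\Big(\frac{GA\sqrt{\kappa d}}{256}-4\beta dA^2\Big)=2^{-22}\frac{L^2}\beta\kappa J.$$
Some realization of the signs attains at least this average, which completes the proof. ∎

### 4.2 Proof of Lemma 2

Let $K$ attain the maximum in (1). Put $S=Kd-M$ and $Q=S^{1/(2^K-1)}$. Then $\kappa d=SQ=Q^{2^K}$ and $K\le N/2$.

If $Q<32$, then $\kappa<64$. In this case $\nu=4d$ works, because all $Nd$ indices satisfy $o_j\le\nu$.

Suppose that $Q\ge32$. For $0\le r\le K$, define
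$$\nu_r=\frac{\kappa d}{64}\,16^{r+1}Q^{-2^r}.$$
Direct calculation gives
$$\nu_0=\frac S4,\qquad\nu_{r+1}\le\frac{\nu_r}2,\qquad\nu_K\ge4,\qquad\nu_r=\frac{4^r}8\sqrt{\nu_{r+1}\kappa d}.\tag{4}$$

Next, let
$$p_r(b)=|\{i\in B_b:\pi(i)\le(b-1-r)d+S\}|.$$
Since $\pi(i)\ge i-M$, we have $p_K(b)=0$. We say that block $b$ has *type* $q$ if $q$ is the largest index with $p_q(b)>\nu_q$. A block may have no type, and every type is less than $K$.

Let $b$ be one of the first $N-K$ blocks of $I$. Among the losses served in the first $(b-1)d+S$ rounds, at least $S$ have an index greater than $(b-1)d$. None has an index greater than $(b-1)d+S+M=(b-1+K)d$. Thus, by (4),
$$\sum_{r=0}^{K-1}p_r(b+r)\ge S>\sum_{r=0}^{K-1}\nu_r.$$
It follows that, for some $r$, block $b+r$ has a type $q\ge r$.

A block of type $q$ arises in this way from at most $q+1$ values of $b$. If $Y_q$ is the number of blocks of type $q$ in $I$, we obtain
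$$\sum_q(q+1)Y_q\ge N-K\ge N/2.$$
Since $\sum_{q\ge0}(q+1)4^{-q}<2$, some $q$ satisfies $\mathbb E[Y_q]\ge4^{-q}N/4$.

In a block $b$ of type $q$, every index $j$ counted by $p_q(b)$ has $o_j\le p_{q+1}(b)\le\nu_{q+1}$. There are more than $\nu_q$ such indices. With $\nu=\nu_{q+1}$, the expected count in the lemma is therefore at least $4^{-q}N\nu_q/4$. By (4), this equals $N\sqrt{\nu\kappa d}/32$. ∎

### 4.3 Proof of Theorem 2

We need the following guarantee for one epoch.

**Lemma 3.** *Algorithm 1 moves each loss by at most $M$ positions, and uses only feedback that has arrived. Under Assumption 1, for every fixed $u\in\mathcal X$,*
$$\mathbb E\sum_{i=1}^N\big(f_i(x_i)-f_i(u)\big)\le\frac{\|u-z\|^2}\eta+C\eta L^2\big(\kappa N+(M+d)^2\big).$$

The losses that define $z_e$ are served by round $t_e-d$, so $z_e$ is known when epoch $e$ starts. Let $u_e=\arg\min_{\mathcal X}F_{t_e}$. Strong convexity and the optimality of $z_e$ give
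$$\frac{\beta t_e}2\|z_e-u_e\|^2\le F_{t_e}(z_e)-F_{t_e}(u_e)\le(M+d)L\|z_e-u_e\|.$$
Hence $\|z_e-u_e\|\le LW/(\beta t_e)$, and
$$\frac{\beta t_e}4\|u_{e+1}-z_e\|^2\le\frac{\beta t_e}2\|u_{e+1}-u_e\|^2+\frac{L^2W^2}{2\beta t_e}\le F_{t_e}(u_{e+1})-F_{t_e}(u_e)+\frac{L^2W^2}{2\beta t_e}.$$

Apply Lemma 3 with $u=u_{e+1}$ and $N\le t_e$. The expected loss of the player in epoch $e$ is at most
$$F_{t_{e+1}}(u_{e+1})-F_{t_e}(u_e)+C\frac{L^2}\beta\big(\kappa+2^{-e}W\big).$$
Its loss before the first epoch is at most $F_{t_0}(u_0)+2WL^2/\beta$. Summing over the at most $\log_2T$ epochs, the terms in $F$ telescope to $\min_{\mathcal X}F_T$, and the theorem follows. ∎

### 4.4 Proof of Lemma 3

**Displacement.** Any $\Delta$ consecutive integers contain between $\Delta/h_a-2$ and $\Delta/h_a+2$ integers of level at least $a$. For an integer $\tau$, let
$$V(\tau)=|\{i>\tau:\tau_i\le\tau\}|=\sum_{a=1}^k|\{i\in(\tau+(a-1)\Delta,\tau+a\Delta]:\ell(i)\ge a\}|.$$
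Then $|V(\tau)-\bar V|\le2k$, where $\bar V=\sum_{a=1}^k\Delta/h_a$.

If $k=0$, the permutation is the identity, so suppose that $k\ge1$. An index $i>j$ served before $j$ has $\tau_i\le j$. By (2),
$$\pi(j)-j\le V(j)\le2\Delta/h_1+2k\le M.$$
An index $i<j$ served after $j$ has $\tau_i>j-k\Delta$. It therefore lies in $(j-k\Delta,j]$, and is not an integer of positive level in $(j-k\Delta,j-(k-1)\Delta]$. Again by (2),
$$j-\pi(j)\le k\Delta-\Delta/h_1+2\le M.$$

**Availability.** For $0\le\tau\le N-k\Delta$, exactly $\tau+V(\tau)$ indices in $[N]$ have $\tau_i\le\tau$. For $j\in I$, this gives
$$\tau_j+V(\tau_j-1)\le\pi(j)\le\tau_j+V(\tau_j).$$
Hence, for $i,j\in I$, the condition $\tau_j-\tau_i\ge\Delta$ implies $\pi(j)-\pi(i)\ge\Delta-4k=d$.

In Step 4, a decision uses only losses with a smaller index and a higher level. In Step 5, consecutive indices of the same copy have equal levels and differ by at least $(r_k-1)h_k\ge\Delta$. In both cases the required feedback has arrived.

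**Regret.** We use the standard bound for OGD started at $z$ with rate $\eta'$: its regret against $u$ on $P$ losses is at most $\|u-z\|^2/(2\eta')+\eta'L^2P/2$ (Zinkevich, 2003).

Fix $a<k$. The point $y_q$ is independent of the choices made inside the $q$-th $(a+1)$-cell. Each index in that cell leads it with probability $1/h_{a+1}$, and has level exactly $a$ with probability $(r_a-1)/h_{a+1}$. So the expected regret against $u$ on level $a$ equals
$$(r_a-1)\,\mathbb E\sum_q\big(f_{i_q}(y_q)-f_{i_q}(u)\big)\le\frac{r_a\|u-z\|^2}{2\eta_a}+\frac{\eta_aL^2N}{2h_a}.$$
The same upper bound holds for $a=k$, by summing over the $r_k$ copies.

We have $r_a\le4h_{a+1}/h_a$ for every $a\le k$. By Lemma 1, the sum over all levels is at most
$$\frac{\|u-z\|^2}{2\eta}+4\eta L^2N\sum_{a=0}^k\frac{2^ah_{a+1}}{h_a^2}\le\frac{\|u-z\|^2}{2\eta}+C\eta L^2\kappa N.$$
At most $2k\Delta+2h_k\le6(M+d)$ indices lie outside $I$. They contribute at most
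$$6(M+d)L\|u-z\|\le\frac{\|u-z\|^2}{2\eta}+18\eta L^2(M+d)^2.$$
Adding the two bounds completes the proof. ∎

### 4.5 Proof of Lemma 1

If $d$ is below an absolute constant $d_0$, take $k=0$. From now on, let $d\ge d_0$ with $d_0$ sufficiently large. Put $K=\lfloor M/d\rfloor+1$ and $S=Kd-M\in[d]$. The two terms in (1) give
$$(\kappa d)^{1-2^{-K}}\ge S\quad\text{and}\quad\kappa\ge d^{1/(2^{K+1}-1)}.\tag{5}$$

Suppose first that $S>d/64$, so that $\kappa\ge2^{-12}d^{1/(2^K-1)}$. If $K=1$, take $k=0$. If $K\ge2$, replace $M$ by the smaller value $(K-1)d-1$. The new $\kappa$ is at most $4d^{1/(2^K-1)}$, and the new $S$ is $1$. At the cost of an absolute constant, we may therefore assume that $S\le d/64$.

Let $H$ be the least power of two with $H\ge2^{14}\kappa$. Let $h_1$ be the largest power of two not exceeding $\min\{H,d/(4S),\sqrt d\}$, so that $h_1\ge16$. For $a\ge1$, set $h_{a+1}=4^{-a}Hh_a^2$. With $Y=Hh_1/16$, induction gives
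$$h_{a+1}=4^{a+2}\,Y^{2^a}/H,$$
and these are increasing powers of two.

Moreover,
$$Y\ge\min\Big\{\frac{H^2}{32},\ \frac{Hd}{128S},\ \frac{H\sqrt d}{32}\Big\}\ge(Hd)^{2^{-K}}.$$
For the three terms, the last inequality follows respectively from the second part of (5), the first part of (5), and $H\ge2^{10}$. Hence $h_{K+1}\ge d$.

Let $k$ be the first index with $h_{k+1}\ge d$, and reset $h_{k+1}=d$. Then $1\le k\le\min\{K,\log_2d\}$, which gives $kd\le M+d$ and $\Delta\le2d$. The sum in the lemma is at most $\sum_{a\ge0}2^{-a}H\le C\kappa$.

It remains to check (2). Since $d$ is large,
$$d/h_1\ge\max\{4S,\sqrt d\}\ge S+4k^2+2.$$
Thus $k\Delta-\Delta/h_1+2\le Kd-S=M$. Also, $2\Delta/h_1+2k\le d/4+2k\le d-S\le M$. ∎

### 4.6 Proof of Corollary 1

Center the ball at the origin. For the lower bound, use (3) with $N=\lfloor T/d\rfloor$, $G=L$ and $\gamma=R/\sqrt N$, and let the remaining losses be zero. For the upper bound, use Lemma 3 with $N=T$, $z=0$ and $\eta=R/(L\sqrt{\kappa T+(M+d)^2})$. ∎

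## 5. Conclusion

We have determined how far local permutations can improve the $O(d\log T)$ bound for strongly convex losses. The optimal dimension-free coefficient is $\kappa(d,M)$ with function feedback, and remains $d$ with gradient feedback. For smooth losses in a fixed dimension, it is $\max\{1,d-2M\}$.

Two questions remain open. First, our matching upper bounds in Theorems 2 and 4(a) use time stamps, which we removed only for smooth losses with $M\ge2d-1$. Second, Theorem 1 concerns permutations drawn before the game, and does not cover a player that adapts the order to the feedback.

## References

- A. Agarwal and J. C. Duchi. Distributed delayed stochastic optimization. *NIPS*, 2011.
- N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 2005.
- O. Dekel, A. Flajolet, N. Haghtalab, and P. Jaillet. Online learning with a hint. *NIPS*, 2017.
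- Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.
- E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.
- V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.
- H. Qiu, E. Esposito, and M. Zhang. Exploiting curvature in online convex optimization with delayed feedback. *ICML*, 2025.
- K. Quanrud and D. Khashabi. Online learning with adversarial delays. *NIPS*, 2015.
- A. Ryabchenko, I. Attias, and D. M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.
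- O. Shamir and L. Szlak. Online learning with local permutations and delayed feedback. *ICML*, 2017.
- Y. Wan, W.-W. Tu, and L. Zhang. Online strongly convex optimization with unknown delays. arXiv:2103.11354, 2021.
- M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 2002.
- B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Proof of Theorem 3

Since all losses are equal, we index the decisions by rounds. Let $J=\lceil T/d\rceil$, $G=L/2$, $A=G/(4\beta)$ and $a_i=A/i$. Draw uniformly random orthonormal vectors $v_1,\dots,v_J$. Put $u_i=\sum_{l<i}a_lv_l$ and $u=u_{J+1}$. These points lie in $\mathcal X$, whose radius is $2A$. Define
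$$p_i(x)=\frac\beta2\|x-u_i\|^2+G\big(a_i-\langle v_i,x\rangle\big)-\frac\beta2\sum_{l=i}^Ja_l^2,\qquad f=\max_{i\le J}p_i.$$
Let $\nabla f$ be the gradient of the first maximizing piece. Assumptions 1 and 2 hold, $f(u)=0$, and $p_i$ depends only on $v_1,\dots,v_i$.

Let $\varepsilon=A/(16J^2)$, and suppose that $|\langle v_i,x\rangle|\le\varepsilon$ for all $i\ge b$. For $b\le i<J$,
$$p_i(x)-p_{i+1}(x)=G(a_i-a_{i+1})-\beta a_i^2-(G-\beta a_i)\langle v_i,x\rangle+G\langle v_{i+1},x\rangle\ge\frac{GA}{4i^2}-2G\varepsilon>0.$$
So no piece with index greater than $b$ is active at $x$. Furthermore,
$$f(x)\ge p_b(x)\ge\frac{GA}b-G\varepsilon-\frac{\beta A^2}b\ge\frac{GA}{2b}=\frac{L^2}{32\beta b}.\tag{6}$$

Call the rounds in $((b-1)d,bd]$ *phase $b$*. Consider an auxiliary game in which the decisions of phase $b$ are answered using $\max_{i\le b}p_i$. In that game, a decision $x$ of phase $b$ depends only on $v_1,\dots,v_{b-1}$ and the player's randomness. Hence $\mathbb E\langle v_i,x\rangle^2\le4A^2/(n-J)$ for $i\ge b$.

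By Markov's inequality and a union bound, all these inner products have absolute value at most $\varepsilon$, except with probability $1024TJ^5/(n-J)\le1/2$. When they do, induction over the phases shows that the auxiliary game and the real game coincide, so (6) applies in every round. Since $R_T\ge0$ for a constant sequence of losses,
$$\mathbb E[R_T]\ge\frac{L^2}{64\beta}\sum_{t=1}^T\frac1{\lceil t/d\rceil}\ge\frac{L^2}{64\beta}\,d\ln\Big(1+\frac Td\Big).$$
Fixing suitable vectors $v_i$ completes the proof. ∎

## Appendix B. Proof of Theorem 4

Both upper bounds use a smoothed projection, which leaves room for a small extra step inside $\mathcal X$. Implied constants do not depend on $t$, $T$, the losses or the delays.

Let $Z$ have density proportional to $e^{-\|z\|}$ on $\mathbb R^n$, and let $\rho^2=\mathbb E\|Z\|^2$. Define
$$s_t=\frac L{\beta\rho\sqrt t},\qquad P_t(c)=\mathbb E_Z\,\Pi(c+s_tZ).$$

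Enumerate the losses in any order by $t=1,\dots,T$, and write $g_t=\nabla f_t(x_t)$. Take a constant $W$, sets $\mathcal M_t\subseteq(t-W,t]$, and vectors $w_t$ of norm $O(1)$. For $t$ at least a sufficiently large constant $t_0$, consider the rule
$$c_t=\frac1t\Big(\sum_{i\le t}x_{\min\{i,t-W\}}-\frac1\beta\sum_{i\in[t]\setminus\mathcal M_t}g_i\Big),\quad H_t=\nabla P_t(c_t),\quad x_t=P_t(c_t)-\frac{H_tw_t}{\beta t}.\tag{7}$$
For $t<t_0$, play a fixed point of $\mathcal X$.

**Lemma 4.** *The rule (7) gives $x_t\in\mathcal X$, and $H_t$ is symmetric with $0\preceq H_t\preceq I$. Both $x_t$ and $H_t$ change by $O(t^{-1/2})$ when $t$ changes by $O(1)$. Moreover, for every realization,*
$$R_T\le\frac{L^2}\beta\ln T+\sum_{t=t_0}^T\frac1{\beta t}\Big\langle g_t,\,H_t\Big(\sum_{i\in\mathcal M_t}g_i-w_t\Big)\Big\rangle+O(1).\tag{8}$$

**Part (a).** Use the original order. If $M=0$, take $W=d$, $\mathcal M_t=(t-d,t]$ and $w_t=0$, and the claim follows from (8).

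For $M\ge1$, draw independent fair bits $\omega_i$. Exchange the losses $i$ and $i+M\le T$ whenever $(\omega_i,\omega_{i+M})=(1,0)$. These exchanges are disjoint. Let $W=d+4M$, $\mathcal M_t=(t-W,t]$, and
$$w_t=\sum_{i=t-W+1}^{t-m}\chi_{it}\,g_i,\qquad\chi_{it}=\begin{cases}1&\text{if }i\le t-d-2M,\\16\cdot\mathbf 1\{\pi(i)=i-M,\ \pi(t)=t+M\}&\text{otherwise.}\end{cases}$$
Since $m+2M\ge d$, every gradient used by (7) has arrived.

By induction, $x_i$ depends only on the bits with index at most $i+M$. Thus $x_{t-W}$ and $H_t$ depend only on the bits with index at most $t-d-3M$. For $t_0\le t\le T-M$, each random coefficient $\chi_{it}$ is determined by four distinct later bits, namely $\omega_{i-M},\omega_i,\omega_t,\omega_{t+M}$, and has mean $1$.

In the $t$-th summand of (8), replace every $g_i$ by $\nabla f_i(x_{t-W})$. By Assumption 3 and Lemma 4, the error is $O(t^{-3/2})$. The terms with $i\le t-m$ now cancel in expectation, and the other $m$ terms contribute at most $mL^2/(\beta t)$. The errors and the last $M$ summands total $O(1)$, which proves (a).

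**Part (b).** Divide the losses into blocks of length $l=2d$, and shuffle each block independently and uniformly. Enumerate the losses in the order of service. Let $W=3d$, and let $\mathcal M_t$ contain those $i\le t$ whose gradients had not arrived when the block of $t$ began. Computing $c_t$ then requires only past decisions and the sum of the received gradients.

Set $w_t=0$ except in the last round of a full block. In that round, let $w_t$ be $l(l-1)$ times the average of the gradients received at the ends of rounds $d,\dots,2d-1$ of the block. These gradients come from earlier rounds of the same block. The set of those rounds is determined by the delays, and is nonempty because it contains the $d$-th round.

Consider block $q$, which ends at $t=ql$. In its summands in (8), replace all evaluation points and all matrices by their values $x$ and $H$ at the end of block $q-2$. Also replace all denominators by $\beta t$. The total error is $O(t^{-3/2})$, and $(x,H)$ is independent of the shuffles of blocks $q-1$ and $q$.

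Write $\|v\|_H^2=\langle v,Hv\rangle$. Let $G_q$ and $G_{q-1}$ be the sums of $\nabla f_i(x)$ over these two blocks, and let $\Sigma\le lL^2$ be the sum of $\|\nabla f_i(x)\|_H^2$ over block $q$. Let $\theta\le1/2$ be the fraction of block $q-1$ that is outstanding when block $q$ begins. Averaging over the two shuffles, the contribution of block $q$ is $1/(\beta t)$ times
$$\tfrac12\big(\|G_q\|_H^2+\Sigma\big)+\theta\langle G_q,HG_{q-1}\rangle-\big(\|G_q\|_H^2-\Sigma\big)\le\tfrac14\big(\|G_{q-1}\|_H^2-\|G_q\|_H^2\big)+\tfrac32lL^2.$$
The three terms on the left come from pairs within the block, from the previous block, and from $w_t$.

Let $\Gamma_q=\mathbb E\|G_q\|_H^2/(\beta ql)\ge0$, with $x$ and $H$ chosen for block $q$ as above. Shifting $x$, $H$ and the denominator by one block costs another $O(q^{-3/2})$. So the expected contribution of block $q$ is at most
$$\frac{\Gamma_{q-1}-\Gamma_q}4+\frac{3L^2}{2\beta q}+O(q^{-3/2}).$$
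The first $O(1)$ blocks and an incomplete last block contribute $O(1)$. Summing over $q$ in (8) proves (b).

**Part (c).** Draw $p$ uniformly from $[0,1]$ and, given $p$, independent Bernoulli variables $\xi_b$ with mean $p$. For $j\in((b-1)m,bm]$, let $f_j(x)=\frac\beta2(x-L\xi_b/\beta)^2$.

When $x_j$ is chosen, no loss from its own block has been observed. This is clear if $m=1$. Otherwise, it follows from $\pi(j)-\pi(i)\le m-1+2M<d$ for $i$ in the same block. All observed losses lie in the first $b+2M$ blocks, so $x_j$ depends on at most $b+2M-1$ of the other variables.

Under the uniform prior, the least mean squared error in estimating $p$ from $N$ samples is $1/(6(N+2))$. Hence
$$\mathbb E\big[f_j(x_j)-f_j(Lp/\beta)\big]=\frac\beta2\,\mathbb E\big(x_j-Lp/\beta\big)^2\ge\frac{L^2}{12\beta(b+2M+1)}.$$
Summing over $j$ and fixing a suitable realization proves (c). ∎

## Appendix C. Proof of Lemma 4

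The map $\Pi$ is the $1$-Lipschitz gradient of a convex function. So $\nabla P_t(c)=\mathbb E_Z\nabla\Pi(c+s_tZ)$ is symmetric and lies between $0$ and $I$. Differentiating the density of $c+s_tZ$ instead gives
$$P_t(c)+\nabla P_t(c)v=\mathbb E_Z\Big[\Pi(c+s_tZ)\Big(1+\frac{\langle Z,v\rangle}{s_t\|Z\|}\Big)\Big].$$
For $\|v\|\le s_t$, the weight is nonnegative and has mean $1$, so this point lies in $\mathcal X$. Since $\|w_t\|/(\beta t)\le s_t$ for $t\ge t_0$, we have $x_t\in\mathcal X$.

Next, let $\bar c_t=\frac1t\sum_{i\le t}(x_i-g_i/\beta)$. Both $c_t-\bar c_t$ and $\bar c_{t+1}-\bar c_t$ are $O(1/t)$. Since $x_t=\Pi(c_t)+O(t^{-1/2})$, the claim about the change in $x_t$ follows.

The densities of $c+s_tZ$ and $c'+s_{t'}Z$ have $L^1$ distance $O(\|c-c'\|/s_t+|s_{t'}/s_t-1|)$. This distance bounds $\|\nabla P_t(c)-\nabla P_{t'}(c')\|$, which gives the claim about the change in $H_t$. It also gives
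$$P_t(\bar c_t)=P_t(c_t)+H_t(\bar c_t-c_t)+O(t^{-3/2}).$$
By (7), $\bar c_t-c_t=-\frac1{\beta t}\sum_{i\in\mathcal M_t}g_i+O(t^{-3/2})$. Therefore,
$$x_t-P_t(\bar c_t)=\frac1{\beta t}H_t\Big(\sum_{i\in\mathcal M_t}g_i-w_t\Big)+O(t^{-3/2}).\tag{9}$$

Now fix a realization of the game, and let $u$ minimize $\sum_tf_t$. Define $\psi_t(x)=\langle g_t,x\rangle+\frac\beta2\|x-x_t\|^2$. Assumption 2 gives $R_T\le\sum_t(\psi_t(x_t)-\psi_t(u))$.

With $\lambda_t=L\sqrt t/\rho$, the point $z_t=\Pi(\bar c_t+s_tZ)$ minimizes $\sum_{i\le t}\psi_i(x)-\lambda_t\langle Z,x\rangle$ over $\mathcal X$. The be-the-leader inequality (Kalai and Vempala, 2005) states that playing the minimizer of the first $t$ functions on the $t$-th function gives nonpositive regret. Applied to $\psi_t-(\lambda_t-\lambda_{t-1})\langle Z,\cdot\rangle$, it yields
$$\sum_t\big(\psi_t(z_t)-\psi_t(u)\big)\le\sum_t(\lambda_t-\lambda_{t-1})\langle Z,z_t-u\rangle.$$

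Since $\mathbb EZ=0$, we have $\mathbb E_Z\langle Z,z_t-u\rangle=\mathbb E_Z\langle Z,z_t-\Pi(\bar c_t)\rangle\le s_t\rho^2$. So the right side has mean at most $\sum_tL^2/(\beta t)$. Finally,
$$\psi_t(x_t)-\mathbb E_Z\psi_t(z_t)\le\langle g_t,x_t-P_t(\bar c_t)\rangle.$$
We substitute (9) for $t\ge t_0$, and bound the earlier terms by $O(1)$. This proves (8). ∎
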